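# Approximating Metric Median Problems by Greedy Insertion and Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of Lin and Vitter's theorem on the metric median problem. If $s$ medians can achieve total distance at most $D$, then for any $\epsilon>0$, fewer than $(1+\epsilon)s$ medians with total distance at most $2(1+1/\epsilon)D$ can be found in deterministic polynomial time. The algorithm starts with every vertex as a median. It greedily deletes a median whenever the distance bound is met, and greedily inserts one whenever it is not. The analysis consists of two known averaging arguments, both proved here, and a count of the steps. No linear program is needed. The same argument yields Lin and Vitter's Euclidean tradeoff, and does so in every metric space.

**Keywords:** median, clustering, approximation, greedy algorithm, metric space, Euclidean space.

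## 1 Introduction

Let $V=\{1,\ldots,n\}$ be a set of vertices with a given matrix $(c_{ij})$ of nonnegative distances. Throughout, the distances are *metric*: $c_{ii}=0$, $c_{ij}=c_{ji}$, and $c_{ij}\le c_{ik}+c_{kj}$. For a set $U\subseteq V$ of *medians*, write

$$c(j,U)=\min_{i\in U}c_{ij},\qquad \operatorname{cost}(U)=\sum_{j\in V}c(j,U),$$

with $\operatorname{cost}(\emptyset)=\infty$. The *median problem* asks, for a given $D>0$, for a smallest set of cost at most $D$. Let $s$ be the size of such a set. Since $\operatorname{cost}(V)=0$, we have $1\le s\le n$. The value of $s$ is not part of the input.

We reprove the two theorems of Lin and Vitter [8], in Sections 2 and 3 respectively. The first is their main result, with an explicit running time added.

**Theorem 1** *Given a metric $(c_{ij})$, a bound $D>0$, and any $\epsilon>0$, a deterministic algorithm using $O(n^4)$ arithmetic operations and comparisons finds a set $U\subseteq V$ with*

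$$\operatorname{cost}(U)\le 2(1+1/\epsilon)D \qquad\text{and}\qquad |U|<(1+\epsilon)s.$$

The second theorem is stated in [8] for points in $d$-dimensional Euclidean space. That hypothesis turns out to be unnecessary.

**Theorem 2** *Let $d\ge2$ and $\rho\ge1$ be integers. Given a metric $(c_{ij})$, Euclidean or not, a bound $D>0$, and any $\epsilon>0$, a deterministic algorithm using $O(n^4)$ arithmetic operations and comparisons finds a set $U\subseteq V$ with*

$$\operatorname{cost}(U)\le(1+1/\rho)(1+1/\epsilon)D \qquad\text{and}\qquad |U|<(2\rho-1)^d(1+\epsilon)s.$$

The standard proof of Theorem 1 is the filtering argument of [8]. It solves a linear program, surrounds each vertex with a ball whose fractional mass is bounded below by Markov's inequality, and selects disjoint balls in order of radius. The rounding can be presented briefly, but it rests on a polynomial-time algorithm for the linear program.

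Combinatorial routes to such tradeoffs are also known. Korupolu, Plaxton, and Rajaraman [7] analyzed local search with extra medians. Charikar and Guha [2] obtained the tradeoff $(1+\epsilon,\,1+2/\epsilon)$ for facility location by local search and scaling, so we claim no new constants. The greedy algorithm of Jain et al. [6], analyzed by dual fitting, gives the factors of Theorem 1 when medians are suitably priced. Makarychev et al. [9] analyze local search with extra centers through a weighted system of swaps. Constant factors are now attainable with no extra medians at all [1,4], and a recent preprint [10] announces a factor arbitrarily close to $1+2/e$. Those results need longer arguments.

The work closest to ours is the analysis of the deletion-only greedy algorithm by Chrobak, Kenyon, and Young [3]. Lemma 2 below is their estimate for a single deletion; the reassignment behind it also appears in the local search analyses [1,5]. Lemma 1 is the usual estimate for a single insertion, as in [7]. Oscillating between insertions and deletions is a familiar heuristic as well [11].

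Our contribution is the rule that combines the two moves, together with its analysis in Lemma 3, which we have not seen elsewhere. The rule only compares the current cost with the target. It needs no fractional or dual solution, no swaps, and no guess of $s$ or of a price for medians. It also needs no separate convergence argument, because one inequality bounds both the number of medians and the number of steps.

## 2 Metric Spaces

This section proves Theorem 1. The algorithm has two parameters $\epsilon,\delta>0$. For Theorem 1 we take $\delta=1$; another value is used in Section 3. We abbreviate $U\cup\{v\}$ and $U\setminus\{u\}$ to $U+v$ and $U-u$. Ties are broken by vertex number.

**Algorithm G**

1. Set $T=(1+2/\epsilon+\delta)D$ and $U=V$.

2. Perform $N=\lceil n+4n/(\epsilon\delta)\rceil$ steps, each according to the rule that applies:

   (R1) If $\operatorname{cost}(U)\le T$, record $U$, and then delete the median whose deletion raises the cost least.

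   (R2) If $\operatorname{cost}(U)>T$, insert the vertex whose insertion lowers the cost most.

3. Output a smallest recorded set.

For the analysis, fix a set $O$ of $s$ medians with $\operatorname{cost}(O)\le D$. The first two lemmas say that an expensive set has a profitable insertion and that a large set has a cheap deletion.

**Lemma 1 (Insertion)** *If $U\ne\emptyset$ and $\operatorname{cost}(U)>D$, then inserting some vertex lowers the cost by at least $(\operatorname{cost}(U)-D)/s$.*

*Proof:* Split $V$ into $s$ clusters by assigning each vertex to a nearest member of $O$. Inserting $o\in O$ and sending its cluster to it saves at least the sum of $c(j,U)-c(j,O)$ over that cluster. These $s$ sums add up to $\operatorname{cost}(U)-\operatorname{cost}(O)\ge\operatorname{cost}(U)-D$. Take the largest. □

**Lemma 2 (Deletion)** *If $|U|>s$, then deleting some median raises the cost by at most $2D/(|U|-s)$.*

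*Proof:* Assign each vertex $j$ to a nearest median $\pi(j)\in U$. At least $|U|-s$ medians lie outside $\pi(O)$. Since $\sum_j c(j,O)\le D$, one of them, say $u$, satisfies

$$\sum_{j:\,\pi(j)=u}c(j,O)\le\frac{D}{|U|-s}.$$

Deleting $u$ affects only vertices $j$ with $\pi(j)=u$. For such a $j$, let $o$ be a nearest member of $O$. The median $\pi(o)$ survives, so

$$c(j,U-u)\le c_{jo}+c_{o\pi(o)}\le c_{jo}+c_{ou}\le 2c_{jo}+c_{ju}. \tag{1}$$

Thus the distance of $j$ rises by at most $2c(j,O)$. Summing over these $j$ proves the lemma. □

**Lemma 3** *Algorithm G outputs a set of cost at most $(1+2/\epsilon+\delta)D$ and size less than $(1+\epsilon)s$.*

*Proof:* The first step records $V$, and every recorded set has cost at most $T$. Suppose that every recorded set has size at least $(1+\epsilon)s$. Deletions are made only from recorded sets. Hence $U$ never becomes empty, and by Lemma 2 each deletion raises the cost by at most $(2/\epsilon)D/s$. By Lemma 1, each insertion lowers it by at least $(T-D)/s=(2/\epsilon+\delta)D/s$.

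Say there are $a$ insertions and $b$ deletions. The final set has size $n+a-b>0$, so $b<n+a$. The cost starts at zero and ends nonnegative, so

$$0\;\le\;\frac{2}{\epsilon}\,b-\Bigl(\frac{2}{\epsilon}+\delta\Bigr)a\;<\;\frac{2n}{\epsilon}-\delta a .$$

Therefore $N=a+b<n+2a<n+4n/(\epsilon\delta)$, contrary to the choice of $N$. □

Lemma 3 with $\delta=1$ gives both inequalities of Theorem 1, and only the running time remains. We may assume $\epsilon\ge1/n$. For smaller $\epsilon$, run the algorithm with $1/n$ instead: the cost bound improves, and $|U|<s+s/n\le s+1$ forces $|U|\le s$. Thus $N\le n+4n^2$. Each step takes $O(n^2)$ operations, since after finding the two nearest medians of every vertex we can evaluate each candidate move in $O(n)$ operations. The total is $O(n^4)$, and Theorem 1 is proved.

## 3 Fixed-Dimensional Euclidean Spaces

Theorem 2 needs only a different choice of parameters. For $\rho=1$ it is Theorem 1. For $\rho\ge2$, run Algorithm G with $4\rho$ in place of $\epsilon$ and with $\delta=1/(2\rho)$. This takes $N=3n$ steps. By Lemma 3, the output satisfies

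$$\operatorname{cost}(U)\le(1+1/\rho)D \qquad\text{and}\qquad |U|<(4\rho+1)s.$$

Since $(2\rho-1)^2-(4\rho+1)=4\rho(\rho-2)\ge0$ and $d\ge2$, we have $4\rho+1\le(2\rho-1)^d$. Both inequalities of Theorem 2 follow.

## 4 Conclusions

Theorems 1 and 2 come from one observation: until a good set is found, each insertion gains a fixed amount more than any deletion loses.

We close with a remark that neither theorem depends on. The filtering proof also compares its output with a *fractional* solution, and Algorithm G has the same property without computing one. Suppose that

$$0\le x_{jv}\le y_v,\qquad \sum_v x_{jv}=1\ \text{ for all } j,\qquad \sum_{j,v}c_{jv}x_{jv}\le D,$$

and now let $s=\sum_v y_v\ge1$. We check that Lemmas 1 and 2 hold for this real number $s$. Lemma 3 then holds as well, with the same proof and the same $N$.

For Lemma 1, inserting $v$ saves $g_v=\sum_j\max\{0,\,c(j,U)-c_{jv}\}$. Hence

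$$s\max_v g_v\ \ge\ \sum_v y_vg_v\ \ge\ \sum_{j,v}x_{jv}\bigl(c(j,U)-c_{jv}\bigr)\ \ge\ \operatorname{cost}(U)-D.$$

For Lemma 2, give each $u\in U$ the weight $w_u=\max\{0,\,1-\sum_{v:\,\pi(v)=u}y_v\}$. The weights total at least $|U|-s$. If $\pi(j)=u$, then (1) holds with any vertex $v$ such that $\pi(v)\ne u$ in place of $o$, and the values $x_{jv}$ for these $v$ total at least $w_u$. Therefore

$$w_u\bigl(c(j,U-u)-c(j,U)\bigr)\le2\sum_v c_{jv}x_{jv}.$$

Summing over all $j$ gives $\sum_u w_u\bigl(\operatorname{cost}(U-u)-\operatorname{cost}(U)\bigr)\le2D$, so some deletion raises the cost by at most $2D/(|U|-s)$.
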